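# Minimax-Optimal Federated Reinforcement Learning in Linear MDPs with Õ(Md²H) Bits of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ agents that each play $T$ episodes of a linear Markov decision process with dimension $d$ and horizon $H$, keep their trajectories local, and communicate through a server. The Fed-LSVI algorithm of Liang, Zhang and Xue (2026) has regret $\widetilde O(\sqrt{Md^3H^4T})$ and transmits $\widetilde O(M^2d^3H+Md^3H^2)$ scalars. We improve both bounds with one algorithm, Fed-Ref. Its regret is
$$\widetilde O\big(d\sqrt{H^3MT}+Md^{9/2}H^4\big),$$
even for adaptively chosen initial states, and the leading term is minimax optimal. The whole run transmits $\widetilde O(Md^2H)$ bits, which up to logarithms is the cost of a single round of Fed-LSVI. The agents pool their data only to back up a reference value function that changes $\widetilde O(d)$ times per step. Each agent estimates the remainder from its own data, with small relative error. A lower bound shows that the linear dependence of the communication cost on $M$ and $H$ cannot be improved in general.

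## 1 Introduction

Linear Markov decision processes (MDPs) are a basic model for reinforcement learning (RL) in large state spaces. For one agent playing $N$ episodes, LSVI-UCB has regret $\widetilde O(\sqrt{d^3H^4N})$ (Jin et al., 2020). The minimax rate is $\widetilde\Theta(d\sqrt{H^3N})$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023).

When $M$ agents face the same MDP, they should ideally do as well as one agent with all $N=MT$ episodes. Cooperative algorithms recover the LSVI-UCB rate by exchanging trajectories (Dubey and Pentland, 2021; Min et al., 2023; Hsu et al., 2024). Liang et al. (2026) showed that regression statistics suffice. Their algorithm, Fed-LSVI, attains the same rate with $\widetilde O(Md+dH)$ synchronizations of $O(Md^2H)$ scalars each. Its regret bound exceeds the minimax rate by $\sqrt{dH}$, and every synchronization retransmits the entire model. We therefore ask:

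> *Can federated agents attain the minimax regret while communicating, in total, little more than one copy of the model each?*

There are two obstacles. First, updates cascade. A learner may have to change its policy $\widetilde\Omega(dH)$ times (Gao et al., 2021), and a change at one step alters the regression targets at all earlier steps. Synchronizing these targets costs about $d^2H^2$ scalars per agent, even if covariance matrices are free. Second, leaving the cascade to individual agents appears to forfeit the benefit of cooperation, since standard local confidence widths add up to order $M\sqrt T$.

We overcome both obstacles and answer the question positively.

**Algorithm Design.** Fed-Ref shares a lower bound $L_h$ on the optimal value function, described by $\widetilde O(d)$ short certificates. Only the backup of $L_{h+1}$ is estimated jointly. Each agent estimates the backup of the remainder locally, with an error proportional to the size of that remainder. This relative error is small enough to absorb the accuracy lost in compressing the value function.

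**Regret Guarantees.** The regret is $\widetilde O(d\sqrt{H^3MT}+Md^{9/2}H^4)$ (Theorem 1). The leading term improves that of Liang et al. (2026, Theorem 1) by $\sqrt{dH}$ and is optimal up to a logarithm.

**Communication Cost.** Uplink and downlink together carry $\widetilde O(Md^2H)$ bits (Theorem 2). Up to logarithms, this saves a factor $d(M+H)$ over Fed-LSVI. For large $M$ and $T$, any protocol with this regret needs $\widetilde\Omega(MdH)$ bits (Theorem 3).

## 2 Related Work

**Near-Optimal Reinforcement Learning.** From LSVI-UCB++ (He et al., 2023) we borrow variance-weighted regression, monotone optimistic estimates, pessimistic estimates, and the decomposition of the noise around $V^\star$. Zhao et al. (2026) lowered its additive regret term from $d^7H^8$ to $d^5H^4$. Reference–advantage decompositions go back to Sidford et al. (2018) and Zhang et al. (2020), and Xiong et al. (2023) use one for offline linear MDPs. Weighting samples by inverse uncertainty is due to He et al. (2022) and Zhou and Gu (2022), and resembles $\ell_1$ Lewis weights (Cohen and Peng, 2015). Our test for accepting a certificate is a precision-weighted form of the core-set test used, for example, by Yin et al. (2022).

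**Multi-Agent and Federated Reinforcement Learning.** The closest work is Liang et al. (2026). We keep their synchronous model and their device of relabeling local buffers with a common value function. Min et al. (2023) allow asynchronous participation but upload trajectories. In tabular MDPs, Zheng et al. (2025) obtain almost optimal federated regret using a reference function.

**Communication-Efficient Regression and Bandits.** Ghashami et al. (2014) track a distributed covariance matrix by sending single directions, and we use a relative-error version of that idea. Iterative distributed solvers appear in Li and Wang (2022) and, with preconditioning, in Ghadiri et al. (2024). Yang et al. (2026) compress federated linear bandits by sketching. Our lower bound adapts the arguments for distributed bandits of Wang et al. (2020) and Amani et al. (2023).

## 3 Preliminaries

**Episodic Markov Decision Processes.** The MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, transition kernels $\mathbb P_h$, and deterministic rewards $r_h\in[0,1]$ for $h\in[H]=\{1,\dots,H\}$. We write $\|v\|_A=\sqrt{v^\top Av}$ and $z_+=\max\{z,0\}$, and $[z]_{[a,b]}$ denotes clipping to $[a,b]$.

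**Value Functions and Bellman Equations.** For $f:\mathcal X\to\mathbb R$, let $\mathbb P_hf(x,a)$ and $\mathbb V_hf(x,a)$ be the mean and variance of $f$ at the next state, and let $\mathbb B_hf=r_h+\mathbb P_hf$. The value of a policy $\pi$ is $V_h^\pi$. The optimal values satisfy $Q_h^\star=\mathbb B_hV_{h+1}^\star$ and $V_h^\star=\max_aQ_h^\star(\cdot,a)$. All value functions and their estimates vanish at step $H+1$.

**Definition 1 (Linear MDP; Jin et al., 2020).** There is a known map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that $r_h=\langle\phi,\theta_h\rangle$ and $\mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$. The unknown parameters satisfy $\|\theta_h\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$.

For $0\le f\le H$ we thus have $\mathbb B_hf=\langle\phi,w_h[f]\rangle$, where $w_h[f]=\theta_h+\int f\,d\mu_h$ has norm at most $2H\sqrt d$.

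**Federated Reinforcement Learning.** At each time $t\in[T]$, each agent $m\in[M]$ plays one episode in its own independent copy of the MDP, using a policy $\pi^{m,t}$. The initial states $x_1^{m,t}$ may depend on everything before time $t$. Agents and server may exchange messages after time $t$, before the next initial states are revealed. We put $N=MT$ and
$$\mathrm{Regret}(T)=\sum_{t=1}^T\sum_{m=1}^M\big(V_1^\star-V_1^{\pi^{m,t}}\big)(x_1^{m,t}).$$
Communication is counted in both directions, and a broadcast counts $M$ times.

## 4 Algorithm Design

### 4.1 The Fed-Ref Algorithm

Given $p\in(0,1)$ and a sufficiently large absolute constant $c_0$, set
$$\iota=\lceil c_0\log(2dHN/p)\rceil,\qquad D=d\iota,\qquad \lambda=\frac1{4dH^2},\qquad \beta=5\sqrt D,$$
$$\varepsilon=\frac1{c_0HD^{3/2}},\qquad \kappa=\frac{H^2D^2}{\varepsilon},\qquad \gamma=\frac{\sqrt{HN}+M\kappa}{\sqrt D}.$$
Algorithms 1 and 2 give the protocol, and the paragraphs after them define its components.

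**Algorithm 1 (Central server).** After each time $t$:

1. For each $h$, examine the uploaded step-$h$ certificates one by one. Append each one that is novel for the current list.
2. Use the uploaded tracker vectors to update each $S_h$.
3. Broadcast any appended certificates and any new vectors of $S_h$.
4. For each $h$ such that $S_h$ or the list of step $h+1$ changed, recompute $w_h$ by (3) and broadcast it.

**Algorithm 2 (Agent $m$).** Start with empty lists, $w_h=0$ and $\overline Q_h\equiv H$, and refit. For $t=1,\dots,T$:

1. Play the current policy $\pi$. Store the trajectory with its weights $\sigma^2$ and $\varsigma^2$.
2. For each $h$, if the certificate of the visited state $x_h$ is novel, upload one novel step-$h$ certificate.
3. Update the trackers $\widetilde G_h$ and $\widetilde\Lambda_h^m$. Upload any new vectors of $\widetilde\Lambda_h^m$.
4. Take part in steps 3–4 of Algorithm 1.
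5. Refit if any list, any $S_h$, or any $\widetilde G_h$ changed.

**Covariance Tracking.** A *tracker* approximates a nondecreasing matrix $B$ that starts at $aI$. It maintains a matrix $\widehat B$, initially $aI$. While some $v$ satisfies $\|v\|_B^2>2\|v\|_{\widehat B}^2$, it computes
$$E=B-\widehat B,\qquad q=Ev/\|v\|_E,\qquad \widehat B\leftarrow\widehat B+qq^\top,$$
and emits a rounded copy $\tilde q$ of $q$. The rounding is fine enough that $\|\sum(\tilde q\tilde q^\top-qq^\top)\|\le a/2$ at all times. The tracker's output is $\widetilde B=\frac12(aI+\sum\tilde q\tilde q^\top)$.

**Shared Reference.** For each step $h$, all parties hold a list of certificates $(z_j,y_j)_{j\le n}$ in $\mathbb R^d\times\mathbb R$. Put $A_i=\lambda I+\sum_{j\le i}z_jz_j^\top$ and $v_i=A_i^{-1}\sum_{j\le i}z_jy_j$. The reference is
$$L_h(x)=\max_{0\le i\le n}\max_{a}\Big[\langle\phi(x,a),v_i\rangle-4\sqrt D\,\|\phi(x,a)\|_{A_i^{-1}}\Big]_{[0,H]}.\tag{1}$$
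A certificate $(z,y)$ is *novel* if $\|z\|_{A_n^{-1}}>1$.

**Pooled Regression.** Let $s$ range over the episodes of agent $m$, with step-$h$ feature $\phi_s$, reward $r_s$ and next state $x'_s$. Define
$$\Lambda_h^m=\frac\lambda MI+\sum_s\frac{\phi_s\phi_s^\top}{\sigma_s^2},\qquad b_h^m=\sum_s\frac{\phi_s\big(r_s+L_{h+1}(x_s')\big)}{\sigma_s^2},\qquad \sigma_s^2=1+\nu_h+\gamma\|\phi_s\|_{S_h^{-1}}.\tag{2}$$
The weight $\sigma_s^2$ is fixed during episode $s$, with the variance estimate $\nu_h$ of (6) evaluated at the visited pair. The labels always use the latest $L_{h+1}$.

The agent tracks $\Lambda_h^m$, with output $\widetilde\Lambda_h^m$. The server tracks $\sum_m\widetilde\Lambda_h^m$, with output $S_h$. Write $\Lambda_h=\sum_m\Lambda_h^m$ and $b_h=\sum_mb_h^m$. To compute $w_h\approx\Lambda_h^{-1}b_h$, the server starts from $w=0$ and performs $\iota$ iterations of
$$w\leftarrow w+\tfrac1{64}S_h^{-1}\sum_m\big(b_h^m-\Lambda_h^mw\big).\tag{3}$$
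Each iteration exchanges one rounded vector in each direction with each agent.

**Local Regression.** Each agent also maintains, without transmitting them, a matrix $G_h$ and its tracked version $\widetilde G_h$:
$$G_h=I+\sum_s\frac{\phi_s\phi_s^\top}{\varsigma_s^2},\qquad \omega_h(x,a)=\|\phi(x,a)\|_{\widetilde G_h^{-1}},\qquad \varsigma_s^2=\omega_h+\frac1T.$$
The weight $\varsigma_s^2$ is likewise evaluated during episode $s$ at the visited pair. For $f:\mathcal X\to[0,H]$, the local upper and lower estimates of $\mathbb P_hf$ are
$$\mathbb P_h^\pm f=\phi^\top G_h^{-1}\sum_s\frac{\phi_sf(x_s')}{\varsigma_s^2}\ \pm\ \omega_h\Big(\varepsilon\sum_sf(x_s')+\kappa\Big).\tag{4}$$

**Policy Update.** Put $\Gamma_h=\beta\|\phi\|_{S_h^{-1}}$. To *refit*, the agent computes, for $h=H,\dots,1$,
$$\begin{aligned}
\overline Q_h&\leftarrow\min\Big\{\overline Q_h,\ \big(\langle\phi,w_h\rangle+\Gamma_h+\mathbb P_h^+F_{h+1}\big)_+\Big\},\\
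\underline Q_h&\leftarrow\big[\langle\phi,w_h\rangle-\Gamma_h+\mathbb P_h^-(\underline V_{h+1}-L_{h+1})\big]_{[0,H]},
\end{aligned}\tag{5}$$
$$\nu_h\leftarrow\Big[H\,\mathbb P_h^+\big(\overline V_{h+1}^2/H\big)-\big(\mathbb P_h^-L_{h+1}\big)_+^2\Big]_{[0,H^2]},\tag{6}$$
where
$$\overline V_h=\max_a\overline Q_h(\cdot,a),\qquad \underline V_h=\max\big\{L_h,\max_a\underline Q_h(\cdot,a)\big\},\qquad F_h=(\overline V_h-L_h)_+.$$
The policy $\pi_h$ is greedy for $\overline Q_h$. Refitting requires no communication.

**Certificates.** The agent's uncertainty at a state $x$ is $g_h(x)=\big(\overline V_h(x)-\underline Q_h(x,\pi_h(x))\big)_+$. The certificate of $x$ is
$$(z,y)=\frac{\big(\phi(x,\pi_h(x)),\ \overline V_h(x)\big)}{g_h(x)+1/N},\tag{7}$$
with $z$ rounded to Euclidean accuracy $\sqrt\lambda$ and $y$ rounded to accuracy $1$.

A certificate contains a scaled feature vector and a value estimate, but no observed reward or transition. In step 2 the agent may use $x_h$ itself, which discloses the features of at most $D$ visited pairs per step. The analysis equally allows any other state with a novel certificate. Choosing that state by a fixed search rule makes the message's content a function of the fitted model alone. We claim no formal privacy guarantee.

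## 5 Theoretical Guarantees

### 5.1 Regret

**Theorem 1 (Regret).** *There are absolute constants $c_0$ and $C$ such that, for every linear MDP and all $M,T\ge1$, Fed-Ref satisfies, with probability at least $1-p$,*
$$\mathrm{Regret}(T)\le C\Big(\iota\,d\sqrt{H^3MT}+\iota^{9/2}Md^{9/2}H^4\Big).$$

The proof is in Appendix C. One learner with $MT$ episodes can simulate any federated protocol. Hence the lower bound $\Omega(d\sqrt{H^3MT})$ for large $T$ (Zhou et al., 2021; see He et al., 2023) applies even with unlimited communication.

Up to logarithms, Theorem 1 meets this lower bound once $T\ge Md^7H^5$. It improves on the regret bound of Fed-LSVI once $T\ge Md^6H^4$, while for shorter runs the Fed-LSVI bound can be smaller. For $M=1$, our additive term is also below the $d^5H^4$ of Zhao et al. (2026), although their leading term adapts to the variance and ours does not.

### 5.2 Communication Cost

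**Theorem 2 (Communication).** *On every run, Fed-Ref transmits $O(Md^2H\iota^2)$ scalars of $O(\iota)$ bits each. The server transmits after at most $2dH\iota$ of the $T$ times. Outside these rounds, each agent makes at most $dH\iota$ one-way uploads. Each agent changes its policy at most $3dH\iota$ times.*

The proof is in Appendix D. If $\iota>d$, the agents can upload $(\Lambda_h^m,b_h^m)$ in place of running (3), which gives $O(Md^3H\iota)$ scalars. The dependence on $T$ can therefore be kept to one logarithm, as in Fed-LSVI. The following comparison omits logarithms.

| Algorithm | Leading regret term | Total communication |
|---|---|---|
| Dubey and Pentland (2021); Min et al. (2023); Hsu et al. (2024) | $\sqrt{d^3H^4MT}$ | linear in $T$ |
| Fed-LSVI (Liang et al., 2026) | $\sqrt{d^3H^4MT}$ | $M^2d^3H+Md^3H^2$ scalars |
| Fed-Ref | $\sqrt{d^2H^3MT}$ | $Md^2H$ bits |

**Theorem 3 (Communication lower bound).** *There is an absolute constant $c>0$ such that the following holds whenever $d\ge4$, $H\ge2$, $dH\ge1/c$ and $T\ge d$. Suppose a protocol transmits at most $cMdH/\log(2T)$ bits in expectation on every instance. Then its expected regret on some linear MDP is at least $cMH\sqrt{dT}$.*

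The proof is in Appendix E. This regret exceeds the bound of Theorem 1 when $M/(dH)$ and $T/(d^8H^6)$ exceed suitable polylogarithmic factors. In that regime, the communication of Fed-Ref is optimal up to a factor $\widetilde O(d)$.

## 6 Conclusion

Federated agents can attain the minimax regret of a linear MDP with $\widetilde O(d^2H)$ bits each. They need to agree only on a rarely changing reference function and its backup, and their policies may differ. We have not treated the misspecified setting of Liang et al. (2026). We also leave open the factor $d$ between Theorems 2 and 3, and the best additive term in Theorem 1.

## A Auxiliary Notation

**Constants.** The symbol $\lesssim$ hides absolute constants that do not depend on $c_0$. A quantity is *polynomial* if it is at most $(2c_0dHN/p)^{C'}$ for an absolute constant $C'$. By taking $c_0$ large, we can make the logarithm of each polynomial quantity below smaller than any prescribed constant fraction of $\iota$. We use this repeatedly.

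**Episodes.** Order the episodes $k=(m,t)$ by $t$ and then by $m$. A superscript $k$ marks the objects that agent $m$ holds during episode $k$. Let $\mathbb E_k$ be expectation given the earlier episodes and $x_1^k$. In sums over episodes, step-$h$ functions of state and action are evaluated at $(x_h^k,a_h^k)$. Define
$$u_h^{m,t}=\omega_h^{m,t}\Big(\varepsilon\sum_{s<t}F_{h+1}^{m,s}(x_{h+1}^{m,s})+\kappa\Big),\qquad Z^k=\sum_{h=1}^H\min\{H,\Gamma_h^k+u_h^k\}(x_h^k,a_h^k),$$
$$R=D^{3/2}H\gamma=D\sqrt{H^3N}+MDH\kappa.$$

**Regressions.** We treat the two regressions at step $h$ together. Each has samples $(\phi_k,x'_k)$, weights $\rho_k\ge1/T$ fixed before $x_k'$ is drawn, and
$$W_n=aI+\sum_{k\le n}\frac{\phi_k\phi_k^\top}{\rho_k},\qquad s_n(f)=\sum_{k\le n}\frac{\phi_k}{\rho_k}\big(f(x_k')-\mathbb P_hf\big).$$

- A *local* regression uses one agent's episodes, with $\rho_k=\varsigma_k^2$, $a=1$ and $\alpha=1$.
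- The *pooled* regression uses all episodes, with $\rho_k=\sigma_k^2$, $a=\lambda$ and $\alpha=\gamma$.

By Lemma B.2(a) below, the tracked matrix used to define $\rho_k$ is at most $W_n$ for $n\ge k$. Hence, in both cases,
$$\alpha\|\phi_k\|_{W_n^{-1}}\le\rho_k\qquad(k\le n).\tag{8}$$

## B Auxiliary Lemmas

**Lemma B.1.** *If $0\prec A\preceq B$, then $B\preceq\frac{\det B}{\det A}A$ and $\operatorname{tr}(B^{-1}(B-A))\le\log\frac{\det B}{\det A}$.*

*Proof.* Every eigenvalue $x$ of $A^{-1/2}BA^{-1/2}$ is at least $1$. So $x$ is at most the product of all the eigenvalues, and $1-1/x\le\log x$. ∎

**Lemma B.2 (Deterministic properties).** *On every run:*

*(a) Each tracker emits at most $D$ vectors, and $\widetilde B\preceq B\preceq8\widetilde B$ after each update. In particular, $S_h\preceq\Lambda_h\preceq64S_h$.*

*(b) Each list has at most $D$ certificates. For each $h$, step-$h$ certificates are uploaded at no more than $D$ times.*

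*(c) With inverse-polynomial rounding, the output of (3) satisfies $\|w_h-\Lambda_h^{-1}b_h\|_{S_h}\le1$.*

*(d) Each agent refits at most $3DH$ times after initialization.*

*Proof.* (a) If $E\succeq0$, Cauchy–Schwarz gives $qq^\top\preceq E$. Thus $\widehat B\preceq B$ is preserved. Moreover,
$$\|q\|_{\widehat B^{-1}}^2\ge\frac{\langle q,v\rangle^2}{\|v\|_{\widehat B}^2}=\frac{\|v\|_E^2}{\|v\|_{\widehat B}^2}>1,$$
so each emission at least doubles $\det\widehat B$. Since $\|B\|/a$ is polynomial, there are at most $d\log_2(\|B\|/a)\le D$ emissions. When the loop ends, $B\preceq2\widehat B$. The rounding condition gives $\frac14\widehat B\preceq\widetilde B\preceq\frac34\widehat B$, which proves the claim.

(b) Each appended certificate at least doubles $\det A_n$. Since $\|z\|_2\le N+1$ and $n\le N$, the ratio $\|A_n\|/\lambda$ is polynomial, so $n\le D$. Whenever step-$h$ certificates are uploaded, the first one examined is appended.

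(c) By (a), the matrix $I-\frac1{64}S_h^{-1}\Lambda_h$ contracts the $S_h$-norm by a factor $63/64$. The initial error is polynomial, so $\iota$ exact iterations reduce it below $1/2$. Inverse-polynomial rounding adds at most $1/2$.

(d) For each $h$, the list, $S_h$ and $\widetilde G_h$ each change at most $D$ times. ∎

**Lemma B.3.** *Let $X_k\in[0,B]$ be adapted, with conditional means $\bar X_k$. With probability at least $1-2e^{-\iota}$, for all $n$, each of $\sum_{k\le n}X_k$ and $\sum_{k\le n}\bar X_k$ is at most twice the other plus $2B\iota$.*

*Proof.* By convexity, the conditional means of $e^{X_k/B}$ and $e^{-X_k/B}$ are at most $e^{2\bar X_k/B}$ and $e^{-\bar X_k/(2B)}$, respectively. Apply Ville's maximal inequality to the two resulting supermartingales. ∎

**Lemma B.4 (Total variance).** *For any policy and initial state, $\mathbb E\sum_h\mathbb V_hV_{h+1}^\star(x_h,a_h)\le2H^2$.*

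*Proof.* We have $0\le\mathbb P_hV_{h+1}^\star(x_h,a_h)\le V_h^\star(x_h)\le H$. After shifting the index in the second moments, the expectation is at most
$$\mathbb E\sum_h\big[V_h^\star(x_h)^2-(\mathbb P_hV_{h+1}^\star)^2\big]\le2H\,\mathbb E\sum_h\big[V_h^\star(x_h)-\mathbb P_hV_{h+1}^\star\big]=2HV_1^\star(x_1).\qquad∎$$

**Lemma B.5 (Covering).** *There is a deterministic class $\mathcal F$ of $[0,H]$-valued functions that contains, on every run, all versions of*
$$F_h,\qquad \underline V_h-L_h,\qquad \overline V_h^2/H,\qquad L_h,\qquad (V_h^\star-L_h)_+ .$$
*At inverse-polynomial accuracy, it has a sup-norm net of size at most $\exp(HD^2/16)$.*

*Proof.* The function $L_h$ is determined by at most $D$ certificates. By Lemma B.2(d), $\overline Q_h$ and $\underline Q_h$ are obtained by clipping and taking minima of $O(DH)$ functions of the form
$$\langle\phi,w\rangle\pm\big(\beta\|\phi\|_{S^{-1}}+c\|\phi\|_{\widetilde G^{-1}}\big).$$
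All matrices $S$ and $\widetilde G$ occurring here are determined by prefixes of two sequences, each consisting of at most $D$ tracker vectors.

Each listed function is therefore specified by $O(dDH)$ real parameters and $O(DH)$ integer indices, all of polynomial size on every run. Let $\mathcal F$ consist of the functions obtained from all parameters in these ranges.

Every inverted matrix is at least $\lambda I/4$, and $|\|\phi\|_A-\|\phi\|_{A'}|\le\|A-A'\|^{1/2}$. Hence the functions are $\frac12$-Hölder in the real parameters, with a polynomial constant. A grid gives a net whose logarithmic size is $O(dDH)$ times the logarithm of a polynomial quantity. This is at most $HD^2/16$. ∎

## C Proof of Theorem 1

### C.1 Supporting Lemmas

**Lemma C.1 (Concentration).** *There is an event $\mathcal E$ of probability at least $1-p$ on which the following hold for all $h$ and $n$.*

*(a) In every local or pooled regression, for all $f\in\mathcal F$,*
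$$\alpha\|s_n(f)\|_{W_n^{-1}}\le\varepsilon\sum_{k\le n}f(x_k')+\kappa/2.$$

*(b) In the pooled regression, if $\mathbb V_hV_{h+1}^\star(x_h^k,a_h^k)\le\sigma_k^2$ for all $k\le n$, then $\|s_n(V_{h+1}^\star)\|_{W_n^{-1}}\le2\sqrt D$.*

*(c) With sums over $k\le n$,*
$$\begin{aligned}
\sum_k\mathbb E_kZ^k&\le2\sum_kZ^k+2H^2\iota,&\sum_kg_h^k(x_h^k)&\le2\sum_k\mathbb E_kg_h^k(x_h^k)+2H\iota,\\
\sum_k\mathbb P_hF_{h+1}^k&\le2\sum_kF_{h+1}^k(x_{h+1}^k)+2H\iota,&\sum_{k,h}\mathbb V_hV_{h+1}^\star&\le4H^2N+2H^3\iota.
\end{aligned}$$

Call the run *valid up to $t$* if the shared objects in force at times $1,\dots,t$ satisfy, for all $h$,
$$L_h\le V_h^\star,\qquad \|w_h-w_h[L_{h+1}]\|_{S_h}\le\beta.\tag{9}$$

**Lemma C.2 (Optimism and pessimism).** *Suppose that $\mathcal E$ holds and the run is valid up to $t$. Then, in every episode up to time $t$,*
$$\underline Q_h\le Q_h^\star\le\overline Q_h,\tag{10}$$
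$$\overline Q_h\le\mathbb B_h\overline V_{h+1}+2(\Gamma_h+u_h),\qquad \underline Q_h\ge\mathbb B_h\underline V_{h+1}-2(\Gamma_h+u_h),\tag{11}$$
$$\mathbb V_hV_{h+1}^\star\le\nu_h\le\mathbb V_hV_{h+1}^\star+2H\,\mathbb P_hF_{h+1}+6H\omega_h(\varepsilon HT+\kappa).\tag{12}$$
*Moreover, each such episode $k$ has regret at most $2\mathbb E_kZ^k$, and $\mathbb E_kg_h^k(x_h^k)\le4\mathbb E_kZ^k$.*

**Lemma C.3 (Accuracy of the reference).** *Under the same hypotheses, $L_h\le V_h^\star$ also holds at time $t+1$. If $k$ is an episode up to time $t$ and the certificate of $x_h^k$ is not novel, then*
$$F_h^k(x_h^k)\le17\sqrt D\,\big(g_h^k(x_h^k)+1/N\big).$$

**Lemma C.4 (Potential bounds).** *On every run and for every $h$:*

*(a) Each agent satisfies $\sum_t\omega_h^{m,t}\le D$.*

*(b) After discarding the episodes of at most $D$ times, $\sum_k\|\phi_k\|^2_{(S_h^k)^{-1}}/\sigma_k^2\le D$.*

**Lemma C.5 (Self-bounding inequality).** *Suppose that $\mathcal E$ holds and the run is valid up to $t$. With sums over episodes up to time $t$, put $Z=\sum_kZ^k$ and $\Phi=\max_h\sum_kF_h^k(x_h^k)$. Then $Z\lesssim R$ and $\varepsilon\Phi\le\gamma\sqrt D/2$.*

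### C.2 Proof of Theorem 1

Work on $\mathcal E$. We show by induction that the run is valid up to $T$.

At time $1$ we have $L_h=0$, $w_h=0$ and $S_h\preceq\lambda I$. Since $\sqrt\lambda\,\|w_h[f]\|_2\le1$ for $0\le f\le H$, condition (9) holds.

Suppose the run is valid up to $t$. Lemma C.3 gives the first part of (9) at time $t+1$. If $w_h$ is not recomputed after time $t$, then $S_h$ and $L_{h+1}$ are unchanged, and the second part persists.

Otherwise, let $L$ be the new reference at step $h+1$, and let $n=Mt$. Then
$$\Lambda_h^{-1}b_h-w_h[L]=\Lambda_h^{-1}\Big(s_n(V_{h+1}^\star)-s_n(V_{h+1}^\star-L)-\lambda w_h[L]\Big).$$
By (12) and Lemma C.1(b), $\|s_n(V_{h+1}^\star)\|_{\Lambda_h^{-1}}\le2\sqrt D$.

The reference never decreases, so (10) gives $0\le V_{h+1}^\star-L\le F_{h+1}^k$ for all $k\le n$. Lemmas C.1(a) and C.5 now yield
$$\|s_n(V_{h+1}^\star-L)\|_{\Lambda_h^{-1}}\le\frac{\varepsilon\Phi+\kappa/2}{\gamma}\le\sqrt D.$$
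The ridge term and the solver error each contribute at most $1$. Since $S_h\preceq\Lambda_h$,
$$\|w_h-w_h[L]\|_{S_h}\le3\sqrt D+2\le\beta.$$
This completes the induction.

Applying Lemmas C.2, C.1(c) and C.5 with $t=T$ gives
$$\mathrm{Regret}(T)\le2\sum_k\mathbb E_kZ^k\le4Z+4H^2\iota\lesssim R=D\sqrt{H^3N}+c_0MD^{9/2}H^4.$$
Substituting $D=d\iota$ and $N=MT$ proves the theorem. ∎

### C.3 Proof of Supporting Lemmas

#### C.3.1 Proof of Lemma C.1

(a) Fix $v\in\mathbb R^d$ and $f:\mathcal X\to[0,H]$. Put $c_k=[\langle v,\phi_k\rangle/\rho_k]_{[-1,1]}$, which is determined before $x_k'$ is drawn. Since $\varepsilon\le1/2$, we have $\varepsilon c_k-\varepsilon^2\le\log(1+\varepsilon c_k)$. By convexity, the conditional mean of $\exp\big((\varepsilon c_k-\varepsilon^2)f(x_k')/H\big)$ is therefore at most
$$1+\varepsilon c_k\mathbb P_hf/H\le\exp(\varepsilon c_k\mathbb P_hf/H).$$
Ville's inequality shows that, except with probability $e^{-HD^2/4}$, for all $n$,
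$$\sum_{k\le n}c_k\big(f(x_k')-\mathbb P_hf\big)\le\varepsilon\sum_{k\le n}f(x_k')+\kappa/4.\tag{13}$$

Both sides are Lipschitz in $(v,f)$ with a polynomial constant. Take a union bound over inverse-polynomial nets of $\{\|v\|_2\le\alpha/\sqrt a\}$ and of $\mathcal F$. By Lemma B.5 there are at most $e^{HD^2/8}$ pairs. So, except with probability $e^{-\iota}$, inequality (13) holds for every $v$ in this ball and every $f\in\mathcal F$, with $\kappa/2$ in place of $\kappa/4$.

If $s_n(f)\ne0$, choose $v=\alpha W_n^{-1}s_n(f)/\|s_n(f)\|_{W_n^{-1}}$. Then $\|v\|_{W_n}=\alpha$, so $v$ lies in the ball, and (8) shows that no clipping occurs. The left side of (13) equals $\alpha\|s_n(f)\|_{W_n^{-1}}$, as required.

(b) Now put $c_k=[\langle v,\phi_k\rangle/\sigma_k^2]_{[-1/H,1/H]}$ and $\eta_k=V_{h+1}^\star(x_k')-\mathbb P_hV_{h+1}^\star$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\sum_k(c_k\eta_k-c_k^2\mathbb V_hV_{h+1}^\star)$ is a supermartingale.

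Apply Ville's inequality at level $e^{3D/4}$ on an inverse-polynomial net of $\{\|v\|_2\le\sqrt{D/\lambda}\}$, of size at most $e^{D/4}$. Except with probability $e^{-D/2}$, for all $v$ in this ball and all $n$,
$$\sum_{k\le n}c_k\eta_k\le\sum_{k\le n}c_k^2\,\mathbb V_hV_{h+1}^\star+D.$$
Choose $v$ along $W_n^{-1}s_n(V_{h+1}^\star)$ with $\|v\|_{W_n}=\sqrt D$. By (8) and $\gamma\ge H\sqrt D$, no clipping occurs. The variance hypothesis bounds the sum on the right by $\|v\|_{W_n}^2=D$. Thus $\sqrt D\,\|s_n(V_{h+1}^\star)\|_{W_n^{-1}}\le2D$.

(c) Apply Lemma B.3. For the third inequality, condition on the history up to $(x_h^k,a_h^k)$. For the fourth, also use Lemma B.4.

The total failure probability is $O(MHe^{-\iota/2})\le p$. ∎

#### C.3.2 Proof of Lemma C.2

For $f\in\mathcal F$, the regression term in (4) differs from $\mathbb P_hf$ by $\phi^\top G_h^{-1}\big(s_n(f)-\int f\,d\mu_h\big)$. We have $\widetilde G_h\preceq G_h$, $G_h\succeq I$ and $H\sqrt d\le\kappa/2$. Lemma C.1(a) therefore gives
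$$0\le\pm\big(\mathbb P_h^\pm f-\mathbb P_hf\big)\le2\omega_h\Big(\varepsilon\sum_sf(x_s')+\kappa\Big).\tag{14}$$
Validity gives $|\langle\phi,w_h\rangle-\mathbb B_hL_{h+1}|\le\Gamma_h$.

We prove (10) by induction over refits and, within a refit, backward over $h$. By the induction hypothesis and (9),
$$L_{h+1}\le\underline V_{h+1}\le V_{h+1}^\star\le\overline V_{h+1}.$$
Before clipping, the new optimistic candidate in (5) is thus at least $\mathbb B_h\overline V_{h+1}\ge Q_h^\star$. The pessimistic candidate is at most $\mathbb B_h\underline V_{h+1}\le Q_h^\star$. Clipping and taking the minimum with the previous $\overline Q_h$ preserve (10).

For (11), note that $w_h$, $S_h$, $L_{h+1}$ and $\omega_h$ have not changed since the latest refit. Both functions to which (5) applies $\mathbb P_h^\pm$ are bounded by the current $F_{h+1}$. This in turn is at most each earlier $F_{h+1}^{m,s}$, because $\overline V_{h+1}$ never increases and $L_{h+1}$ never decreases. So the right side of (14) is at most $2u_h$, and (11) follows.

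For (12), put $\bar u=\omega_h(\varepsilon HT+\kappa)$. By (14), the expression inside the brackets in (6) lies between $Y$ and $Y+6H\bar u$, where
$$Y=\mathbb P_h\overline V_{h+1}^2-(\mathbb P_hL_{h+1})^2.$$
Since $0\le L_{h+1}\le V_{h+1}^\star\le\overline V_{h+1}\le H$, we have $0\le Y-\mathbb V_hV_{h+1}^\star\le2H\mathbb P_hF_{h+1}$. This proves (12).

Finally, we have $\overline V_{h+1}-\underline V_{h+1}\le g_{h+1}$, and both $g_h$ and $\overline V_h-V_h^\pi$ take values in $[0,H]$. At the pair $(x,\pi_h(x))$, (11) therefore gives
$$\begin{aligned}
g_h(x)&\le\mathbb P_hg_{h+1}+4\min\{H,\Gamma_h+u_h\},\\
(\overline V_h-V_h^\pi)(x)&\le\mathbb P_h(\overline V_{h+1}-V_{h+1}^\pi)+2\min\{H,\Gamma_h+u_h\}.
\end{aligned}$$
Unrolling these recursions and using $V_1^\star\le\overline V_1$ proves the last two claims. ∎

#### C.3.3 Proof of Lemma C.3

Let $w^\star=w_h[V_{h+1}^\star]$, so that $Q_h^\star=\langle\phi,w^\star\rangle$. By (10), at every state $x$,
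$$0\le\overline V_h(x)-Q_h^\star(x,\pi_h(x))\le g_h(x).$$
Including the two rounding errors, every certificate created up to time $t$ thus has $|y-\langle z,w^\star\rangle|\le3$.

Let $e_j$ denote these errors. Since $\sum_{j\le i}z_jz_j^\top\preceq A_i$, we have $\|\sum_{j\le i}z_je_j\|_{A_i^{-1}}\le\|e\|_2$. Consequently,
$$\|v_i-w^\star\|_{A_i}\le3\sqrt D+\sqrt\lambda\,\|w^\star\|_2\le4\sqrt D.$$
Every term in (1) is therefore at most $Q_h^\star(x,a)$, which gives $L_h\le V_h^\star$.

Suppose the certificate of $x$ is not novel. Rounding moves $z$ by at most $1$ in the $A_n^{-1}$-norm, so $\|\phi(x,\pi_h(x))\|_{A_n^{-1}}\le2(g_h(x)+1/N)$. Taking $i=n$ and $a=\pi_h(x)$ in (1) yields
$$L_h(x)\ge Q_h^\star(x,\pi_h(x))-16\sqrt D\big(g_h(x)+1/N\big)\ge\overline V_h(x)-17\sqrt D\big(g_h(x)+1/N\big).\qquad∎$$

#### C.3.4 Proof of Lemma C.4

(a) In episode $t$, let $\widetilde G$ be the tracked matrix, $\omega_t$ the value of $\omega_h$ at the visited pair, and $\psi_t=\phi_t/\varsigma_t$. Since $\widetilde G\succeq I/2$,
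$$\omega_t-\frac1T\le\|\psi_t\|_{\widetilde G^{-1}}^2=\frac{\omega_t^2}{\omega_t+1/T}\le\sqrt2.$$
The matrix after the episode therefore satisfies $G_t=G_{t-1}+\psi_t\psi_t^\top\preceq10\widetilde G$. By Lemma B.1,
$$\sum_t\omega_t\le1+10\sum_t\|\psi_t\|_{G_t^{-1}}^2\le1+10\log\det G_T\le1+10d\log(1+T^2)\le D.$$

(b) Let $\Lambda_{(t)}$ be $\Lambda_h$ after time $t$. Discard the times at which its determinant more than doubles. There are at most $d\log_2(1+N/\lambda)\le D$ of them.

At any other time, Lemmas B.1 and B.2(a) give $\Lambda_{(t)}\preceq2\Lambda_{(t-1)}\preceq128S_h$, where $S_h$ is the matrix in force at time $t$. The $M$ episodes of that time contribute at most
$$128\operatorname{tr}\big(\Lambda_{(t)}^{-1}(\Lambda_{(t)}-\Lambda_{(t-1)})\big)\le128\log\frac{\det\Lambda_{(t)}}{\det\Lambda_{(t-1)}}.$$
The total is at most $128d\log(1+N/\lambda)\le D$. ∎

#### C.3.5 Proof of Lemma C.5

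**Step 1: Error of the reference.** By Lemma B.2(b), at most $MD$ episodes have a novel certificate at a given step. Bound $F_h^k$ by $H$ in those episodes and use Lemma C.3 in the others. Lemmas C.1(c) and C.2 give $\sum_kg_h^k(x_h^k)\lesssim Z+H^2\iota$. Hence
$$\Phi\lesssim\sqrt D\,(Z+H^2\iota)+MDH\lesssim\sqrt D\,(Z+R).\tag{15}$$

**Step 2: Local widths.** Apply Lemma C.4(a) to each agent and step. Since $D^{3/2}H\varepsilon=1/c_0$,
$$\sum_{k,h}u_h^k\le DH\varepsilon\Phi+MDH\kappa\lesssim\frac{Z+R}{c_0}+R.\tag{16}$$

**Step 3: Variances.** Put $\mathsf V=\sum_{k,h}(1+\nu_h^k)$. By (12), Lemma C.1(c) and Lemma C.4(a),
$$\mathsf V\lesssim H^2N+H^3\iota+H^2\Phi+MDH^2(\varepsilon HT+\kappa).$$
Using $DH\varepsilon\le1$ and (15), we obtain
$$\mathsf V\lesssim H^2N+H^2\sqrt D\,(Z+R).\tag{17}$$

**Step 4: Pooled widths.** Let $X$ be the sum of $\|\phi(x_h^k,a_h^k)\|_{(S_h^k)^{-1}}$ over the pairs $(k,h)$ up to time $t$ that are retained in Lemma C.4(b). Their weights $\sigma^2$ sum to at most $\mathsf V+\gamma X$. Cauchy–Schwarz gives $X^2\le DH(\mathsf V+\gamma X)$, so
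$$X\le\sqrt{DH\mathsf V}+DH\gamma.$$
At most $MDH$ pairs were discarded. By (17) and $D^{5/2}H^3\le R$,
$$\sum_{k,h}\min\{H,\Gamma_h^k\}\le MDH^2+\beta X\lesssim R+D\sqrt{H\mathsf V}\lesssim R+\sqrt{R(Z+R)}.\tag{18}$$

**Step 5: Combining the bounds.** Adding (16) and (18) gives
$$Z\lesssim R+\sqrt{R(Z+R)}+Z/c_0.$$
The hidden constant does not depend on $c_0$, so $Z\lesssim R$ when $c_0$ is large. Then (15) gives
$$\varepsilon\Phi\lesssim\varepsilon\sqrt D\,R=\gamma\sqrt D/c_0.$$
For large $c_0$, this implies $\varepsilon\Phi\le\gamma\sqrt D/2$. ∎

## D Proof of Theorem 2

Fix an agent and a step $h$. By Lemma B.2, the agent uploads at most $D$ tracker vectors and $D$ certificates, and downloads at most $D$ of each. The vector $w_h$ is recomputed at most $2D$ times, and each computation exchanges $O(\iota)$ vectors with the agent.

Every message contains $O(d)$ scalars, including its step index. The total is therefore
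$$O(MH\cdot D\iota\cdot d)=O(Md^2H\iota^2).$$
Each scalar has polynomial magnitude and is needed only to inverse-polynomial accuracy. For the iterates of (3), this follows from the contraction in Lemma B.2(c). Thus $O(\iota)$ bits per scalar suffice.

The server transmits only when a list or some $S_h$ changes, which happens at most $2DH$ times. At other times an agent uploads only tracker vectors, of which it has at most $DH$. The bound on policy changes is Lemma B.2(d). ∎

## E Proof of Theorem 3

**Hard instances.** Let $n=\lfloor d/4\rfloor$, $J=n(H-1)$ and $\Delta=\sqrt{n/(64T)}$. The states are pairs $(i,b)\in[n]\times\{0,1\}$, the actions are $\pm1$, and the reward is the flag $b$. Initial states are $(i,0)$ with independent uniform indices.

Draw $\vartheta\in\{\pm1\}^{[H-1]\times[n]}$ uniformly. From $(i,b)$ under action $a$ at step $h<H$, the next index is uniform. Independently, the next flag is Bernoulli$(\frac12+\Delta a\vartheta_{h,i})$. At step $H$, the next state is uniform.

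With one-hot features, this is a linear MDP of dimension $4n\le d$. The expected regret is $2\Delta$ times the expected number of steps $h<H$ at which $a\ne\vartheta_{h,i}$.

**Information available to one agent.** Let $B_m$ be the expected number of bits that agent $m$ sends or receives, averaged over $\vartheta$. Encode its transcript by listing these bits with their times, directions and message boundaries. This shows that the transcript has entropy $O(1+B_m\log(2T))$.

At least half of the agents have $B_m\le2cdH/\log(2T)$. Since $J\ge dH/16$ and $dH\ge1/c$, their transcripts have entropy at most $J/16$ when $c$ is small. Fix such an agent.

Let $W$ be its entire view, consisting of its random seeds, observations and transcript. Expand $I(\vartheta;W)$ chronologically by the chain rule. The transcript contributes at most its entropy. Each of the $T(H-1)$ informative flags contributes at most
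$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12\pm\Delta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4\Delta^2,$$
and nothing else contributes. Thus $I(\vartheta;W)\le J/8$.

**From information to regret.** Fix an episode. Let $\hat\vartheta_{h,i}$ be the action that the agent would take at step $h$ if the current index were $i$, given its actual earlier view and current flag. This is a function of $W$.

Let $e_{h,i}=\Pr(\hat\vartheta_{h,i}\ne\vartheta_{h,i})$, and let $\bar e$ be the average of these probabilities. The coordinates of $\vartheta$ are independent, so the inequalities of Fano, Pinsker and Jensen give
$$\frac J8\ge\sum_{h,i}I(\vartheta_{h,i};\hat\vartheta_{h,i})\ge\sum_{h,i}2\big(\tfrac12-e_{h,i}\big)^2\ge2J\big(\tfrac12-\bar e\big)^2.$$
Hence $\bar e\ge1/4$. The current index is uniform and independent of $\vartheta$, the earlier view and the flag. So the episode has expected regret $2\Delta(H-1)\bar e\ge\Delta(H-1)/2$.

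Summing over $T$ episodes and at least $M/2$ agents gives expected regret at least $M(H-1)\sqrt{nT}/32\ge cMH\sqrt{dT}$. Some fixed $\vartheta$ attains at least this average. ∎
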